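# The Least Amplitude for Timely Switch Detection in Unknown Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how close to the origin a noisy switched linear system can be held if the controller must also report all but finitely many switches within $\ell$ samples. The system has $n_x$ states, $n_u$ inputs, and at most $m$ unknown modes in a known compact set of controllable pairs with nonempty interior. The noise is bounded by $\bar d$, each switch changes the matrices by at least a small $\Delta$, and the dwell time exceeds a bound depending only on the dimensions. Up to constants depending only on the compact set, the least ultimate bound on state and input is $(\bar d/\Delta)m^{1/\ell}$ for $\ell<n_x+n_u$, and $\bar d/\Delta$ otherwise. If the modes are pairwise $\Delta$ apart, the least bound for immediate detection is $(\bar d/\Delta)\min\{m,\Delta^{-q}\}^{1-1/q}$, where $q=2n_x+n_u-1$. For such modes with $m\le\Delta^{-q}$, the exponent $1/\ell-1/q$ is sharp in two explicit ranges of delays, but fails for some delays in between. The upper bounds are attained by a data-driven controller that raises no false alarms and can be late only on the first visit to a mode. The lower bounds hold even for known modes and arbitrarily slow switching.

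## 1 Introduction

Data-driven control replaces a model of the plant by measured trajectories. For a time-invariant plant, one sufficiently exciting experiment is enough (Willems et al., 2005). For a switched plant, the data lose their validity at every switch. The switching times are also of interest in themselves, since they often mark faults.

Several online controllers address unknown switching. Rotulo et al. (2022) recompute a gain from a sliding window of noiseless data. Eising et al. (2023) use noisy offline data for each mode and start a mode detection phase when a Lyapunov function stops decreasing. Liu et al. (2023) dispense with offline data for each mode. Their controller monitors an auxiliary function, injects an exciting burst when its decrease fails, and aims at input-to-state practical stability (ISpS). A central step, their Lemma 3.4, identifies the controller's switching times with those of the plant. However, the monitor is suspended near the origin, and their appendix observes that a switch can go unnoticed. This raises a question: *how far from the origin must the plant be kept for the two sequences of switching times to agree?*

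The closest results come from fault detection. Inputs that separate given models under bounded noise are constructed by Nikoukhah (1998) and Scott et al. (2014), and Münster et al. (2026) study a statistical counterpart. Harirchi and Ozay (2018) certify detection delays for given models. Stoican et al. (2012) choose the reference so that healthy and faulty residuals stay apart, an idea that we borrow. These works design or certify a detector for specified models. To our knowledge, the dependence of the least amplitude on the delay and the number of modes has not been determined, even for known modes.

The contributions, under the assumptions of Section 2.2, are as follows.

- **c1)** A data-driven controller is designed that achieves ISpS, raises exactly one alarm per switch, and meets a prescribed delay on every return to a mode. A randomized version also meets it on first visits with high probability, if the modes and switching signal are fixed in advance.
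- **c2)** When only the size of each jump is bounded below, the least amplitude is determined up to constants for every delay.
- **c3)** For pairwise separated modes, a smaller exponent is obtained. It is sharp in explicit ranges of delays that include immediate detection, and it provably does not extend to all delays.

*Notation:* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $M'$, $M^\dagger$ and $\lambda_i(M)$ for the transpose, the pseudo-inverse and the $i$-th largest singular value. A set is $\delta$-separated if its distinct elements are at distance at least $\delta$. Put
$$p=n_x+n_u,\qquad q=n_x+p-1,\qquad N=(n_x+1)n_u+n_x .$$
Positive constants $c,C$ depend only on the set $\Theta$ below, including its dimensions, and may change between occurrences. Constants with subscripts are fixed. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2 Preliminaries and Problem Formulation

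### 2.1 Probing a single mode

Write $\theta=[A\ B]\in\mathbb R^{n_x\times p}$ and $z=[x'\ u']'$. Let $\Theta$ be a compact set of controllable pairs that contains a closed ball with center $\theta_\circ$ and radius $\Delta_0\in(0,1]$. Controllability is an open property, so some closed $\delta_0$-neighborhood $\bar\Theta$ of $\Theta$ also consists of controllable pairs. A *trajectory of $\theta$* is a sequence $z$ with $x(k+1)=\theta z(k)$.

Fix an input sequence $\epsilon(0),\dots,\epsilon(N-1)$ in the unit ball that is persistently exciting of order $n_x+1$. That is, its block Hankel matrix of depth $n_x+1$ has full row rank. The next lemma collects uniform versions of standard facts. All lemmas are proved in the Appendix.

**Lemma 2.1.** *There exist $C_0,C_1$ such that the following hold.*

*i) Each $\theta\in\bar\Theta$ has a gain $K_\theta$ with $(A+BK_\theta)^{n_x}=0$ and $\|K_\theta\|\le C$.*

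*ii) Let $x(k+1)=\theta z(k)+d(k)$ with $\theta\in\Theta$ and $\|d(k)\|\le\bar d$. Apply $u(k)=a\epsilon(k)$ for $0\le k<N$, where $a\ge\max\{\|x(0)\|,C_0\bar d\}$. Then the estimate*
$$\hat\theta=[x(1)\cdots x(N)]\,[z(0)\cdots z(N-1)]^\dagger \tag{1}$$
*satisfies $\|\hat\theta-\theta\|\le C_1\bar d/a$.*

### 2.2 Switched system and problem formulation

Consider the system
$$x(k+1)=\theta_{\sigma(k)}z(k)+d(k) \tag{2}$$
with arbitrary initial state. Its switching times are $s_1<s_2<\cdots$, possibly finite in number, and $s_0=0$. Fix $m\ge2$, $\bar d>0$, $\Delta\in(0,\Delta_0]$, and an integer $\tau\ge p+N+n_x$.

**Assumption 2.1 (Modes).** There are at most $m$ modes $\theta_i$, all in $\Theta$.

**Assumption 2.2 (Bounded disturbance).** $\|d(k)\|\le\bar d$ for all $k$.

**Assumption 2.3 (Dwell time).** $s_{j+1}-s_j\ge\tau$ for all $j\ge0$.

**Assumption 2.4 (Jump size).** $\|\theta_{\sigma(s_j)}-\theta_{\sigma(s_j-1)}\|\ge\Delta$ for all $j\ge1$.

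The following stronger condition is imposed only where stated.

**Assumption 2.5 (Separated modes).** The set of modes is $\Delta$-separated.

A controller maps $x(0),\dots,x(k)$ to an input $u(k)$ and a decision whether to raise an alarm at time $k$. It knows $\Theta$ and the parameters above, but not the modes, $\sigma$, or $d$. Controllers are deterministic unless stated otherwise. Since a switch at $s_j$ first affects $x(s_j+1)$, we say that it is *reported within $\ell$ samples* if an alarm occurs in $[s_j+1,s_j+\ell]$. Thus $\ell=1$ means immediate detection.

**Definition 2.1.** A controller is an *$\ell$-detector* if, in every admissible run, all but finitely many switches are reported within $\ell$ samples, and the alarms eventually stop whenever the switches do. Its *amplitude* is the supremum of $\limsup_{k\to\infty}\|z(k)\|$ over all admissible runs.

These requirements are deliberately weak, which strengthens the lower bounds. Our controller will satisfy much more.

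**Problem 1.** Determine the infimum $R_{\rm jump}(\ell)$ of the amplitudes of $\ell$-detectors under Assumptions 2.1–2.4, and the infimum $R_{\rm sep}(\ell)$ under Assumptions 2.1–2.5.

## 3 Data-driven Control with Timely Detection

A switch with matrix difference $D$ can be masked by noise as long as $\|Dz(k)\|\le\bar d$. The controller must therefore avoid staying in any such region for $\ell$ consecutive samples. We first design a controller that does so, then show that its design step is feasible, and finally prove matching lower bounds.

### 3.1 The controller

Let $L=n_x+p$. For $\theta\in\bar\Theta$, let $\mathcal P_\theta\subset\mathbb R^{pL}$ be the space of $L$-periodic trajectories $r=[r_x'\ r_u']'$ of $\theta$. Call $r$ *rich* if, for all $t$,
$$\|r(t)\|\le c_1^{-1},\quad \lambda_p([r(t)\cdots r(t+p-1)])\ge c_1,\quad \lambda_{n_x}([r_x(t)\cdots r_x(t+n_x-1)])\ge c_1, \tag{3}$$
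where $c_1$ is given by Lemma 3.1 below.

The controller uses an amplitude $R$, a margin $\eta\in(0,1]$, and a threshold constant $C_2$. Put $\alpha=C_1\bar d/R$. The controller keeps a list $\mathcal L$ of estimates, initially empty. At $k_0=0$, and at each alarm time $k_j$, it proceeds as follows.

1. **Probing.** Apply $u(k_j+t)=a_j\epsilon(t)$ for $0\le t<N$, where $a_j=R+\|x(k_j)\|$. Compute $\hat\theta$ from these samples as in (1).

2. **Memory.** Add $\hat\theta$ to $\mathcal L$ if its distance from every element exceeds $2\alpha$.

3. **Reference.** Choose a rich $r\in\mathcal P_{\hat\theta}$. If $\ell<p$, require also that
$$\max_{0\le i<\ell}\|(\phi-\hat\theta)\,r(t+i)\|>\eta\Delta/2 \tag{4}$$
for all $t$ and all $\phi\in\mathcal L$ with $\|\phi-\hat\theta\|\ge\Delta/2$.

4. **Tracking and monitoring.** From time $k_j+N$ on, apply
$$u(k)=Rr_u(k)+K_{\hat\theta}\big(x(k)-Rr_x(k)\big),$$
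and compute the residual $\nu(k)=x(k+1)-\hat\theta z(k)$. The next alarm is at $k_{j+1}=k+1$, for the first $k\ge k_j+N+n_x$ with $\|\nu(k)\|>C_2\bar d$.

The residual test is of the usual set-membership type; compare Eising et al. (2023, Lemma IV.7). The main issue is how large $\eta$ can be in (4).

### 3.2 Feasibility of the reference design

A *random reference* is a standard Gaussian vector in $\mathcal P_\theta$.

**Lemma 3.1.** *There exists $c_1>0$ such that, for every $\theta\in\bar\Theta$, a random reference is rich with probability at least $3/4$.*

For $D\in\mathbb R^{n_x\times p}$, let $\pi(D)$ be the probability that $r$ is rich and that $\max_{0\le i<\ell}\|Dr(t+i)\|\le\eta$ for some $t$. Define also $H(D)=\prod_i\max\{1,\lambda_i(D)\}$.

**Lemma 3.2.** *There exists $\eta_0\in(0,1]$ with the following property. Let $\theta\in\bar\Theta$, $\ell<p$ and $\eta\le\eta_0$. If exactly $h\ge1$ singular values of $D$ are at least $1$, then*
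$$\pi(D)\le C\big(\eta H(D)^{-1/h}\big)^{\ell+h-1}\le C\eta^\ell. \tag{5}$$
*If $\ell=1$ or $\ell\ge n_x$, then also*
$$\pi(D)\le C\eta^{h\ell}H(D)^{-\ell}. \tag{6}$$

Separated modes cannot all have small $H$, which permits a larger margin. Put $m_*=\min\{m,\Delta^{-q}\}$, and consider the condition
$$\ell=1,\qquad\text{or}\qquad \ell\ge n_x,\qquad\text{or}\qquad \big(\ell(\ell+1)\le2q\ \text{ and }\ m\le\Delta^{-q}\big). \tag{7}$$

**Lemma 3.3.** *There exists $\kappa\in(0,\eta_0]$ with the following property. Let $\ell<p$, $\hat\theta\in\bar\Theta$, and $\mathcal L\subset\bar\Theta$ with $|\mathcal L|\le m$. A random reference in $\mathcal P_{\hat\theta}$ satisfies (3) and (4) with probability at least $1/2$ in each of two cases:*

*i) $\eta\le\kappa m^{-1/\ell}$;*

*ii) $\mathcal L$ is $\Delta/2$-separated, (7) holds, and $\eta\le\kappa m_*^{1/q-1/\ell}$.*

Any fixed rule for selecting such a reference gives a deterministic controller. Alternatively, Step 3 can be implemented by drawing references until one passes, which takes at most two draws on average.

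### 3.3 Stability and detection analysis

**Theorem 3.1.** *There exist $C_2,C_R$ such that the following holds under Assumptions 2.1–2.4. Take $\eta=1$ if $\ell\ge p$, and $\eta\le\kappa m^{-1/\ell}$ otherwise. If $\ell<p$ and both Assumption 2.5 and (7) hold, one may instead take $\eta=\kappa m_*^{1/q-1/\ell}$. Set $R=C_R\bar d/(\eta\Delta)$. Then the controller is well defined, and:*

*i) there is exactly one alarm per switch and no other alarm, with $s_j<k_j\le s_j+p$ for $j\ge1$;*

*ii) $k_j\le s_j+\ell$ whenever the mode entered at $s_j$ has been active before;*

*iii) $\|z(k)\|\le C2^{-k}\|x(0)\|+CR$ for all $k$, so the closed loop is ISpS.*

*Proof.* The constants $C_2,\dots,C_5$ below do not depend on $C_R$. Since $\bar d/R=\eta\Delta/C_R$ and $\eta,\Delta\le1$, we can choose $C_R$ last so that
$$R\ge\max\{C_0,C_4\}\bar d,\qquad \alpha\le\min\{\delta_0,\Delta/8\},$$
$$\sqrt p\,C_5\bar d/R<c_1\Delta/2,\qquad C_5\bar d/R+3\alpha/c_1\le\eta\Delta/2. \tag{8}$$

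We argue by induction on $j$. Suppose that $s_j\le k_j\le s_j+p$, which is true for $j=0$. Let $\theta=\theta_{\sigma(s_j)}$ and $s=s_{j+1}$, with $s=\infty$ if there is no further switch. Put $t_j=k_j+N+n_x$. Assumption 2.3 gives $t_j\le s$.

*Step 1: The reference exists.* The burst lies within one mode, so $\|\hat\theta-\theta\|\le C_1\bar d/a_j\le\alpha$ and $\hat\theta\in\bar\Theta$. Two estimates of one mode differ by at most $2\alpha$. Hence $\mathcal L$ contains at most one estimate per mode, and each visited mode is within $3\alpha$ of an element of $\mathcal L$. Under Assumption 2.5, the list is $(\Delta-2\alpha)$-separated. Lemma 3.3 applies if $\ell<p$, and Lemma 3.1 suffices otherwise.

*Step 2: Tracking until the next alarm.* The interval $[k_j,t_j-1]$ has fixed length and the gains are bounded, so $\|z(k)\|\le Ca_j$ there. On this interval,
$$\|\nu(k)\|\le\bar d+(C_1\bar d/a_j)\,Ca_j\le C_3\bar d .$$
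Define $C_2=\max\{C_3,\,1+C_1(1+c_1^{-1})\}$. During tracking, the error $e=x-Rr_x$ obeys
$$e(k+1)=(\hat A+\hat BK_{\hat\theta})e(k)+\nu(k).$$
By nilpotency, for $t_j\le k<k_{j+1}$ the error $e(k)$ is a bounded linear function of the previous $n_x$ residuals. Each has norm at most $C_2\bar d$. Hence
$$\|z(k)-Rr(k)\|\le C_4\bar d\le R,\qquad t_j\le k<k_{j+1}. \tag{9}$$
This holds whether or not the plant has switched in the meantime.

*Step 3: No false alarm.* If also $k<s$, then (3) and (9) give $\|\nu(k)\|\le\bar d+\alpha(1+c_1^{-1})R\le C_2\bar d$. Thus there is no alarm after $k_j$ up to and including time $s$.

*Step 4: Detection.* Let $\theta^+$ be the mode entered at $s$. Suppose that no alarm occurs in $[s+1,s+l]$, where $l\le p$. Then $\|(\theta^+-\hat\theta)z(k)\|\le(C_2+1)\bar d$ for $s\le k<s+l$. Together with (9) and the boundedness of $\bar\Theta$, this gives
$$\|(\theta^+-\hat\theta)r(k)\|\le C_5\bar d/R,\qquad s\le k<s+l. \tag{10}$$
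For $l=p$, richness and (8) imply $\|\theta^+-\hat\theta\|<\Delta/2$. This contradicts $\|\theta^+-\hat\theta\|\ge\Delta-\alpha$, which proves i) and closes the induction.

Now let $\ell<p$, and suppose that $\theta^+$ was visited earlier. Take $\phi\in\mathcal L$ within $3\alpha$ of $\theta^+$. Then $\|\phi-\hat\theta\|\ge\Delta-4\alpha\ge\Delta/2$. With $l=\ell$, inequalities (10) and (8) give $\|(\phi-\hat\theta)r(k)\|\le\eta\Delta/2$ at $\ell$ consecutive times. This contradicts (4) and proves ii).

*Step 5: Amplitude.* By (9) and (2), $\|x(k_{j+1})\|\le CR$, so $a_j\le CR$ for all $j\ge1$. Therefore $\|z(k)\|\le CR$ for $k\ge N+n_x$, and $\|z(k)\|\le C(R+\|x(0)\|)$ before that time. This proves iii). ∎

**Corollary 3.1.** *Let Assumptions 2.1–2.4 hold, with $\ell<p$ and $\delta\in(0,1)$. Suppose that the modes and $\sigma$ are fixed in advance, while $d$ may depend causally on the run. Take $\eta=\kappa(\delta/m)^{1/\ell}$, and implement Step 3 by fresh random draws. Then, with probability at least $1-\delta$, every switch is reported within $\ell$ samples. The amplitude is at most $C(\bar d/\Delta)(m/\delta)^{1/\ell}$.*

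*Proof.* Only first visits can be late, and at most $m-1$ switches are first visits. At such a switch, $D=2(\theta^+-\hat\theta)/\Delta$ has norm at least $1$ and is determined before $r$ is drawn. By (10) and (8), a late alarm implies the event defining $\pi(D)$. A draw is accepted with probability at least $1/2$, so this event has conditional probability at most $2\pi(D)\le2C\kappa^\ell\delta/m$. The proof of Lemma 3.3 chooses $\kappa$ with $C\kappa^\ell\le1/4$, and a union bound finishes the proof. ∎

### 3.4 Optimality of the amplitude

Say that a set $\mathcal D$ of matrices *hides at level $R$* if, for every trajectory $z(0),\dots,z(\ell)$ of $\theta_\circ$ with $\|z(k)\|\le R$, some $D\in\mathcal D$ satisfies $\|Dz(k)\|\le\bar d$ for all $0\le k<\ell$.

**Lemma 3.4.** *Let $\mathcal D$ hide at level $R$, with $|\mathcal D|\le m-1$, $\theta_\circ+\mathcal D\subset\Theta$, and $\|D\|\ge\Delta$ for all $D\in\mathcal D$. For the modes $\{\theta_\circ\}\cup(\theta_\circ+\mathcal D)$, every $\ell$-detector has amplitude at least $R$. This holds for every dwell time, even if the controller knows these modes.*

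**Theorem 3.2.** *Under Assumptions 2.1–2.4,*
$$R_{\rm jump}(\ell)\asymp\frac{\bar d}{\Delta}\times\begin{cases}m^{1/\ell},&1\le\ell<p,\\ 1,&\ell\ge p.\end{cases}$$

*Proof.* Theorem 3.1 gives the upper bounds. A single matrix of norm $\Delta$ hides at level $\bar d/\Delta$ for every $\ell$, which settles the case $\ell\ge p$.

For $\ell<p$, fix a subspace $E\subset\mathbb R^p$ of dimension $\ell+1$. Choose unit vectors $w_1,\dots,w_{m-1}$ such that every unit vector of $E$ is within $Cm^{-1/\ell}$ of one of them. Set $D_i=\Delta vw_i'$ for a fixed unit vector $v$. Any $\ell$ vectors $z(k)$ are orthogonal to a common unit vector of $E$. If their norms are at most $R$, some $i$ therefore satisfies $\max_k\|D_iz(k)\|\le C\Delta m^{-1/\ell}R$. Apply Lemma 3.4 with $R=c(\bar d/\Delta)m^{1/\ell}$. ∎

The modes in this proof cluster together. Under Assumption 2.5 they must be spread out. We place them on the rank-one matrices, a set of dimension $q$.

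**Lemma 3.5.** *There exists $\rho_0$ such that, for $\ell<p$ and $\rho\ge\rho_0$, there is a set $\mathcal E$ of at most $C\rho^q$ rank-one matrices in $\mathbb R^{n_x\times p}$, each of norm at most $C\rho$, with these properties:*

*i) $\mathcal E\cup\{0\}$ is $1$-separated;*

*ii) for any $z_1,\dots,z_\ell$ in the unit ball, some $D\in\mathcal E$ has $\max_k\|Dz_k\|\le C\rho^{1-q/\ell}$.*

**Theorem 3.3.** *Under Assumptions 2.1–2.5, for every $\ell<p$,*
$$R_{\rm sep}(\ell)\ge c\,\frac{\bar d}{\Delta}\,m_*^{1/\ell-1/q}. \tag{11}$$
*If (7) holds, the reverse inequality holds with $C$ in place of $c$. For $\ell\ge p$, one has $R_{\rm sep}(\ell)\asymp\bar d/\Delta$.*

*Proof.* Theorem 3.1 gives the upper bounds, and two modes again give $R_{\rm sep}(\ell)\ge\bar d/\Delta$. For (11), take $\rho=c_2m_*^{1/q}$ with $c_2$ small. If $\rho<\rho_0$, then $m_*\le C$ and the two-mode bound suffices.

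Otherwise, let $\mathcal D=\Delta\mathcal E$. Since $\rho^q\le c_2^qm$ and $\Delta\rho\le c_2$, a small $c_2$ ensures $|\mathcal D|\le m/2\le m-1$ and $\theta_\circ+\mathcal D\subset\Theta$. The resulting modes are $\Delta$-separated, and $\mathcal D$ hides at level $c(\bar d/\Delta)\rho^{q/\ell-1}$. Lemma 3.4 gives (11). ∎

For $n_x\le5$ and $m\le\Delta^{-q}$, condition (7) covers every delay, because $\ell<n_x$ then implies $\ell(\ell+1)\le4n_x\le2q$. In general, some restriction on $\ell$ is necessary. The dynamics allow certain rank-two jumps to hide under $\ell+1$ scalar conditions instead of $2\ell$. This gives the following bound, proved in Appendix A.7.

**Proposition 3.1.** *If $\ell\le n_x-2$ and $m\le\Delta^{-(3n_x-3)}$, then*
$$R_{\rm sep}(\ell)\ge c\,(\bar d/\Delta)\,m^{1/(\ell+1)-1/(3n_x-3)} .$$

For $n_x=11$, $n_u=1$ and $\ell=9$, this exponent is $1/15$, which exceeds $1/\ell-1/q=13/198$.

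**Remark 3.1 (First visits).** For $\ell<p$, no deterministic detector can remove the exception in Theorem 3.1 ii), whatever its amplitude. Run it on $\theta_\circ$ without noise, and pick $s\ge\tau$ after its last alarm. Choose unit vectors $v,w$ with $w$ orthogonal to $z(s),\dots,z(s+p-2)$. A switch at $s$ to $\theta_\circ+\Delta vw'$ leaves the states unchanged through time $s+p-1$.

**Remark 3.2 (Relative to Liu et al., 2023).** Suppose that every $B$ in $\Theta$ has full column rank. Then $\|u(k)\|\le C(\|x(k)\|+\|x(k+1)\|+\bar d)$, so for small $\Delta$ the lower bounds hold for the state alone. Thus, in the worst case, matching the controller's switching times to those of the plant requires an ultimate bound that grows with the number of modes. No choice of auxiliary function avoids this. Unlike that work, the present controller uses the prior information $\Theta,m,\Delta$ and stores up to $m$ estimates.

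## 4 Examples

### 4.1 A scalar system

Let $n_x=n_u=\ell=1$, so that $p=q=2$. Take $\theta_\circ$ together with the modes
$$\theta_\circ+\Delta\big[\cos\tfrac{i\pi}{m-1}\ \ \sin\tfrac{i\pi}{m-1}\big],\qquad i=1,\dots,m-1 .$$
For every $z$, one of these jumps has $|Dz|\le\Delta\|z\|\sin\frac{\pi}{2(m-1)}$. By Lemma 3.4, immediate detection needs amplitude at least $2(m-1)\bar d/(\pi\Delta)$.

Now take the separated modes $\theta_\circ+\Delta[i_1\ i_2]$ with integers $|i_1|,|i_2|\le Q$, assuming that they lie in $\Theta$. Here $m=(2Q+1)^2$. Dirichlet's approximation theorem gives a nonzero jump with $|Dz|\le\Delta\|z\|/(Q+1)$. The amplitude is therefore at least $\sqrt m\,\bar d/(2\Delta)$.

In both cases, allowing one more sample of delay reduces the required amplitude to $C\bar d/\Delta$.

### 4.2 Dimensions of two aircraft models

The table lists the sharp exponent of $m$, for $m\le\Delta^{-q}$, in the dimensions of the two examples of Liu et al. (2023).

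| Setting | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell\ge5$ |
|---|---|---|---|---|---|
| $n_x=2,\ n_u=2$, jump size only | $1$ | $1/2$ | $1/3$ | $0$ | $0$ |
| $n_x=2,\ n_u=2$, separated | $4/5$ | $3/10$ | $2/15$ | $0$ | $0$ |
| $n_x=3,\ n_u=2$, jump size only | $1$ | $1/2$ | $1/3$ | $1/4$ | $0$ |
| $n_x=3,\ n_u=2$, separated | $6/7$ | $5/14$ | $4/21$ | $3/28$ | $0$ |

## 5 Conclusions

We quantified the amplitude needed to report the switches of an unknown switched linear system on time under bounded noise. For delays below $n_x+n_u$, it grows as a power of the number of modes, and from that delay on it is independent of this number. The order was determined for every delay under a minimum jump size, and under condition (7) for separated modes. In these cases, knowing the modes in advance improves the worst-case amplitude by at most a constant factor. The sharp order for separated modes outside (7) remains open.

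## Appendix

### A.1 Proof of Lemma 2.1

i) By Heymann's lemma (Heymann, 1968), each controllable $(A,B)$ admits a matrix $F$ and a vector $b$ such that $(A+BF,Bb)$ is controllable. The same $F,b$ work in a neighborhood of $(A,B)$, where Ackermann's formula gives a continuous deadbeat gain. Finitely many compact neighborhoods of this kind cover $\bar\Theta$.

ii) For a controllable pair without noise, an input that is persistently exciting of order $n_x+1$ makes $W=[z(0)\cdots z(N-1)]$ have full row rank, for every initial state (Willems et al., 2005, Corollary 2). Without noise, $W/a$ is a continuous function of $(\theta,x(0)/a)$ on a compact set. Hence $\lambda_p(W)\ge ca$. Noise changes $W$ by at most $C\bar d$, so $\lambda_p(W)\ge ca/2$ when $C_0$ is large. Finally, $\hat\theta-\theta=[d(0)\cdots d(N-1)]W^\dagger$. ∎

### A.2 Proof of Lemma 3.1

The space $\mathcal P_\theta$ is the kernel of the map $r\mapsto(r_x(t+1)-\theta r(t))_{t\in\mathbb Z/L\mathbb Z}$. The discrete Fourier transform splits this map into blocks $[\omega I-A\ \ {-B}]$, which have full row rank by controllability. Hence the orthogonal projector $\Pi_\theta$ onto $\mathcal P_\theta$ is continuous in $\theta$.

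Write $r=\Pi_\theta g$ with $g$ standard Gaussian in $\mathbb R^{pL}$. The law of $r$ is invariant under time shifts. Moreover, *every trajectory $z(0),\dots,z(p-1)$ extends to an element of $\mathcal P_\theta$*, since $n_x$ further inputs steer $x(p)$ back to $x(0)$.

Take $F,b$ as in A.1 and start from $x(0)=Bb$. Apply $u=Fx$ for $n_x$ steps, and then $u=Fx+e_i$ for $i=1,\dots,n_u$, where the $e_i$ are the coordinate vectors. The first $n_x$ states are linearly independent, and so are $z(0),\dots,z(p-1)$; compare van Waarde (2022, Theorem 1). Thus the determinants of the matrices in (3) are nonzero polynomials in $g$.

Let $f(\theta,g)$ be the minimum over $t$ of the two singular values in (3) and of $(1+\|r(t)\|)^{-1}$. This function is continuous, and almost surely positive for each $\theta$. If the lemma failed, there would be $\theta_i\to\theta$ in $\bar\Theta$ with $\Pr(f(\theta_i,g)<1/i)>1/4$. This contradicts dominated convergence. ∎

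### A.3 Proof of Lemma 3.2

For a matrix $U$ with $p$ columns, let $T_U$ be the linear map $g\mapsto(Ur(0),\dots,Ur(\ell-1))$, where $r=\Pi_\theta g$. A standard normal variable lies in $[-t,t]$ with probability at most $t$. By shift invariance and the singular value decomposition, for every $k\le\operatorname{rank}T_D$,
$$\pi(D)\le L\Pr\big(\|T_Dg\|\le\sqrt\ell\,\eta\big)\le C\prod_{i=1}^k\frac{\eta}{\lambda_i(T_D)}. \tag{12}$$
Let the rows of $U_i$ be the first $i$ right singular vectors of $D$. Since $\|Dy\|\ge\lambda_i(D)\|U_iy\|$ for all $y$,
$$\lambda_k(T_D)\ge\lambda_i(D)\,\lambda_k(T_{U_i}). \tag{13}$$

*Proof of (5).* Let $U$ have $i$ orthonormal rows. Let $F_t$ be the space of linear functionals on infinite trajectories of $\theta$ spanned by the entries of $Uz(0),\dots,Uz(t)$. Then $\dim F_0=i$, and $\operatorname{rank}T_U=\dim F_{\ell-1}$ by the extension property in A.2.

Suppose that $F_{t+1}=F_t$. Then $F_t$ is shift invariant, so it contains $w'z(k)$ for all $k$, where $w'$ is a row of $U$. But for large $k$, controllability gives a trajectory with $z(0)=\cdots=z(t)=0$ and $z(k)=w$, a contradiction. Hence $\operatorname{rank}T_U\ge i+\ell-1$.

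Compactness in $(\theta,U)$ now gives $\lambda_{i+\ell-1}(T_U)\ge c$. By (13),
$$\prod_{k=1}^{\ell+h-1}\lambda_k(T_D)\ge c\,\lambda_1(D)^{\ell-1}H(D)\ge c\,H(D)^{(\ell+h-1)/h}.$$
With (12), this proves (5). For $\ell=1$, it also proves (6).

*Proof of (6) for $\ell\ge n_x$.* We may assume that $\pi(D)>0$. Then some rich $r$ satisfies $\|U_ir(t)\|\le\eta$ at $n_x$ consecutive times, for all $i\le h$. Split $U_i=[U_x\ U_u]$. For a unit vector $v$, (3) gives
$$c_1\|U_x'v\|\le\sqrt{n_x}\,\big(\eta+c_1^{-1}\|U_u'v\|\big),\qquad \|U_x'v\|^2+\|U_u'v\|^2=1 .$$
If $\eta_0$ is small, it follows that $\lambda_i(U_u)\ge c$.

For any $U$ with this property, $T_U$ is onto $\mathbb R^{i\ell}$, because the successive inputs can assign each $Uz(t)$ freely. Compactness gives $\lambda_{i\ell}(T_{U_i})\ge c$. By (13), the product of the first $h\ell$ singular values of $T_D$ is at least $cH(D)^\ell$. Now apply (12). ∎

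### A.4 Proof of Lemma 3.3

Let $\mathcal F$ consist of the matrices $D=2(\phi-\hat\theta)/\Delta$ with $\phi\in\mathcal L$ and $\|D\|\ge1$. By Lemma 3.1, it suffices to show that $\sum_{D\in\mathcal F}\pi(D)\le1/4$. In case i), (5) bounds this sum by $Cm\eta^\ell\le C\kappa^\ell$, and we take $\kappa$ so small that $C\kappa^\ell\le1/4$.

In case ii), $\mathcal F$ is $1$-separated. We first show that
$$|\{D\in\mathcal F:H(D)\le t\}|\le Ct^q,\qquad t\ge1. \tag{14}$$
Put $G(D)=\det(I+D'D)^{1/2}$. The open balls of radius $1/2$ around the matrices in (14) are disjoint and lie in $\{G\le2^{n_x}t\}$. It therefore suffices to prove that $\operatorname{vol}\{G\le t\}\le Ct^q$.

Let $f_1',\dots,f_{n_x}'$ be the rows of $D$. Define
$$S_i=I+\sum_{k\le i}f_kf_k',\qquad y_i=S_{i-1}^{-1/2}f_i,\qquad \langle y\rangle=(1+\|y\|^2)^{1/2}.$$
Then $\det S_i=\prod_{k\le i}\langle y_k\rangle^2$, so $G(D)=\prod_k\langle y_k\rangle$. The map $(y_i)\mapsto(f_i)$ is a block triangular bijection with Jacobian $\prod_k\langle y_k\rangle^{n_x-k}$. Integrating first in $y_1$, over $\langle y_1\rangle\le t/\prod_{k\ge2}\langle y_k\rangle$, gives
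$$\operatorname{vol}\{G\le t\}\le Ct^q\prod_{k=2}^{n_x}\int_{\mathbb R^p}\langle y\rangle^{-(p+k-1)}dy\le Ct^q .$$
This proves (14).

Let $\mathcal F_h$ contain the elements with exactly $h$ singular values at least $1$. Order it by increasing $H$. By (14), its $k$-th element has $H\ge ck^{1/q}$. Also $\|D\|\le C/\Delta$ on $\mathcal F$, so (14) gives
$$|\mathcal F_h|\le\min\{m,C\Delta^{-hq}\}\le Cm_*^h .$$
If $\ell=1$ or $\ell\ge n_x$, then (6) and $\ell<q$ yield
$$\sum_{D\in\mathcal F_h}\pi(D)\le C\eta^{h\ell}|\mathcal F_h|^{1-\ell/q}\le C\big(\eta^\ell m_*^{1-\ell/q}\big)^h\le C\kappa .$$
In the remaining case of (7), $m_*=m$. Put $b=\ell+h-1\le h\ell<hq$. By (5),
$$\sum_{D\in\mathcal F_h}\pi(D)\le C\eta^b\sum_{k\le m}k^{-b/(hq)}\le C\big(\eta\,m^{1/b-1/(hq)}\big)^b .$$
This is at most $C\kappa$ provided that $1/b-1/(hq)\le1/\ell-1/q$. For $h=1$, equality holds. For $h\ge2$, the inequality is equivalent to $\ell b\le hq$, which follows from $\ell b=\ell(\ell+1)+(h-2)\ell$ and $\ell(\ell+1)\le2q$. Sum over $h\le n_x$ and take $\kappa$ small. ∎

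### A.5 Proof of Lemma 3.4

Suppose that an $\ell$-detector has amplitude less than $R$. Consider a run that is in mode $\theta_\circ$ with $d=0$ from some time $t$ on. There exists $s\ge t+\tau$ such that no alarm occurs after $s$ and $\|z(k)\|\le R$ for $k\ge s$. Choose $D\in\mathcal D$ with $\|Dz(k)\|\le\bar d$ for $s\le k<s+\ell$.

Modify the run from time $s$ on. Switch to $\theta_\circ+D$ at $s$, set $d(k)=-Dz(k)$ for $s\le k<s+\ell$ and $d=0$ afterwards, and return to $\theta_\circ$ at $s+\max\{\tau,\ell\}$. The new run is admissible, and its states agree with the old ones through time $s+\ell$. Hence the switch at $s$ is not reported within $\ell$ samples.

The new run is again eventually in mode $\theta_\circ$ without noise. Start from the constant noiseless run and repeat the modification. Each step preserves the earlier missed switches, so the limit is an admissible run with infinitely many of them. This contradicts Definition 2.1. ∎

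### A.6 Proof of Lemma 3.5

Put $Q=\rho^{q/p}$, $\gamma=\rho^{-q/\ell}$, and $b=\sqrt p\,Q\gamma\le\sqrt p$. Let $Y\in\mathbb R^{\ell\times p}$ have orthonormal rows. Consider the closed centered box with half-sides $Q\gamma$ along these rows and $Q$ along $p-\ell$ complementary orthonormal directions. Its volume is $2^p$. By Minkowski's convex body theorem (Cassels, 1957), it contains a nonzero point of every lattice of determinant one. Hence every rotated copy of $\mathbb Z^p$ contains a vector $g$ with
$$0<\|g\|\le\sqrt p\,Q,\qquad\|Yg\|\le b. \tag{15}$$

Given $z_1,\dots,z_\ell$ in the unit ball, choose $Y$ whose row space contains them. Then $|w'z_k|\le\|Yw\|$ for all $w$. If $n_x=1$, then $Q=\rho$, and (15) shows that the nonzero integer rows of norm at most $\sqrt p\rho$ form a suitable set $\mathcal E$.

For $n_x\ge2$, we need approximating directions that are also evenly spread. We use finitely many randomly rotated lattices, an idea related to the construction of dense forests by Adiceam et al. (2019).

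**Lemma A.1.** *Let $n_x\ge2$ and $1\le\ell<p$ be arbitrary integers, and let $q=n_x+p-1$. For all large $\rho$, there is a finite set $\mathcal W$ of unit vectors in $\mathbb R^p$ such that:*

*i) for every $Y\in\mathbb R^{\ell\times p}$ with orthonormal rows, some $w\in\mathcal W$ has $\|Yw\|\le C\rho^{-q/\ell}$;*

*ii) every ball of radius $1/\rho$ contains at most $C\rho^{n_x}$ elements of $\mathcal W$. In particular, $|\mathcal W|\le C\rho^q$.*

*Proof. Step 1: Excluding short solutions of (15).* A uniformly distributed unit vector $\omega$ satisfies $\Pr(\|Y\omega\|\le t)\le Ct^\ell$. Fix $Y$ and rotate $\mathbb Z^p$ uniformly at random. The probability that the rotated lattice contains a nonzero $g$ with $\|g\|\le\rho$ and $\|Yg\|\le2b$ is at most
$$C\sum_{g\in\mathbb Z^p,\ 0<\|g\|\le\rho}(b/\|g\|)^\ell\le Cb^\ell\rho^{p-\ell}\le C(\rho/Q)^{p-\ell}\le C\rho^{-1/p}.$$

Since $b/\rho\ge\rho^{-q}$, the matrices $Y$ admit a $(b/\rho)$-net with at most $C\rho^{q\ell p}$ elements. Take $J=q\ell p^2+1$ independent rotations. The probability that the event above occurs in all $J$ lattices for some net point is at most $C\rho^{-1/p}$, which is less than $1$ for large $\rho$. Fix rotations for which this does not happen.

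For arbitrary $Y$, a solution of (15) with $\|g\|\le\rho$ satisfies $\|Y_0g\|\le2b$ at the nearest net point $Y_0$. Hence one of the $J$ lattices has no such short solution, and so it has a solution with $\|g\|>\rho$.

*Step 2: Construction.* Consider every $g$ in these lattices with $\rho<\|g\|\le\sqrt pQ$. Consider also every $y\in\gamma\mathbb Z^p$ with at most $\ell$ nonzero entries and $\|y\|\le2^pb/\|g\|$. Note that $\|y\|\le C/\rho\le1/2$. Let $\mathcal W$ consist of the normalizations of the vectors $g/\|g\|+y$. Each $g$ contributes at most $C(Q/\|g\|)^\ell$ elements, all within $C/\rho$ of $g/\|g\|$.

Given $Y$, take $g$ from Step 1. By the Cauchy–Binet formula, some $\ell$ columns of $Y$ form a matrix with absolute determinant at least $2^{-p}$. Its norm is at most $1$, so its inverse has norm at most $2^p$. Solve $Yy^*=-Yg/\|g\|$ with $y^*$ supported on these columns. Round the entries toward zero to multiples of $\gamma$. The resulting $y$ is admissible and satisfies $\|Y(g/\|g\|+y)\|\le\sqrt\ell\,\gamma$. This proves i).

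*Step 3: Counting.* The elements in a ball of radius $1/\rho$ come from vectors $g$ whose directions lie within $C/\rho$ of a fixed direction. For $t\ge\rho$, those with $t<\|g\|\le2t$ lie in a cylinder of length $4t$ and radius $Ct/\rho\ge1$. By comparing volumes, there are at most $Ct^p\rho^{1-p}$ of them. Sum over $t=\rho,2\rho,4\rho,\dots$ up to $\sqrt pQ$. Since $\ell<p$, the number of elements in the ball is at most
$$C\sum_t t^p\rho^{1-p}(Q/t)^\ell\le CQ^p\rho^{1-p}=C\rho^{n_x}.$$
The unit sphere is covered by $C\rho^{p-1}$ such balls, which completes ii). ∎

We now finish the proof of Lemma 3.5. Join two elements of $\mathcal W$ if their distance is less than $1/\rho$. This graph has degree at most $C\rho^{n_x}$. Color it greedily with integer vectors $v\in[\rho,C\rho]^{n_x}$, so that adjacent elements get different colors. Let $\mathcal E$ consist of the matrices $\sqrt2\,vw'$, where $v$ is the color of $w$.

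For distinct $w,\tilde w$ with colors $v,\tilde v$, the Frobenius norm satisfies
$$\|vw'-\tilde v\tilde w'\|_F^2=\|v-\tilde v\|^2+(v'\tilde v)\|w-\tilde w\|^2\ge1 .$$
Indeed, $v'\tilde v\ge\rho^2$, and either $v\ne\tilde v$ or $\|w-\tilde w\|\ge1/\rho$. The difference has rank at most two, so its spectral norm is at least $1/\sqrt2$. Each element of $\mathcal E$ has norm between $\rho$ and $C\rho$. This proves i). Property ii) and the bound on $|\mathcal E|$ follow from Lemma A.1. ∎

### A.7 Proof of Proposition 3.1

Put $\tilde q=3n_x-3$. Apply Lemma A.1 with $(n_x,\ell,p)$ replaced by $(2n_x-2,\ell+1,n_x)$. This gives at most $C\rho^{\tilde q}$ unit vectors $w\in\mathbb R^{n_x}$. Color them as in A.6, now using matrices $V\in\mathbb R^{n_x\times2}$ whose first row is $[\rho\ 0]$ and whose other entries are integers in $[0,C\rho]$. Define
$$M_w=\begin{bmatrix}w'[I\ \ 0]\\ w'\theta_\circ\end{bmatrix},\qquad D=VM_w .$$
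The Hautus test shows that $M_w$ has rank two, so $\lambda_2(M_w)\ge c$ by compactness. Also $\rho\le\|D\|\le C\rho$.

For two distinct vectors, put $t=\rho\|w-\tilde w\|$. The first row and the triangle inequality give
$$\|D-\tilde D\|\ge\max\{t,\ c\|V-\tilde V\|-Ct\}.$$
Either $t\ge1$ or $\|V-\tilde V\|\ge1$, so this is at least a positive constant. After multiplication by $C\Delta$, these matrices together with $0$ are $\Delta$-separated.

On a trajectory of $\theta_\circ$, we have $M_wz(k)=[w'x(k)\ \ w'x(k+1)]'$. Suppose that $z(0),\dots,z(\ell)$ are bounded by $R$. By Lemma A.1, some $w$ has $|w'x(k)|\le CR\rho^{-\tilde q/(\ell+1)}$ for all $k\le\ell$. Thus the scaled set hides at level $c(\bar d/\Delta)\rho^{\tilde q/(\ell+1)-1}$. Take $\rho=c\,m^{1/\tilde q}$ and conclude as in the proof of Theorem 3.3. ∎
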